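# Linearizing Positive 0-1 Inequalities with the Fewest Bounding Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Mazzola replace a multilinear inequality in $n$ 0-1 variables by an equivalent system of linear inequalities in the same variables. We ask how many members of this system have to be kept. For inequalities with positive coefficients, the worst-case answer is $(4+o(1))\binom{n}{\lfloor n/2\rfloor}/n$, against $\binom{n}{\lfloor n/2\rfloor}$ for generalized covering inequalities. The problem amounts to covering an antichain by Hamming balls of radius 1. For every fixed $r$, we cover any antichain by $O(2^n/n^{r+1/2})$ balls of radius $r$. The constant 4 comes from a set of $(4+o(1))2^n/n^2$ points from which almost every point of the cube is obtained by exchanging a 0 with a 1. This set also shows that a smallest asymmetric covering code of radius 1 has $(2+o(1))2^n/n$ words.

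## 1. Introduction

Consider an inequality

$$f(x)=\sum_{j\in N}a_j\prod_{i\in Q_j}x_i\le b,\qquad x\in\{0,1\}^n, \tag{1}$$

where the $Q_j$ are nonempty, $a_j>0$ and $b\ge0$. We call such an inequality *positive*, and we identify each 0-1 vector with its support. A set $M\subseteq N$ is a *cover* if $\sum_{j\in M}a_j>b$. Balas and Mazzola [3] proved that (1) has the same 0-1 solutions as the system $\mathcal S$ of linear inequalities

$$g_M(x)=\sum_{j\in M}a_j\bigl(1-|Q_j\setminus x|\bigr)\le b,\qquad M\text{ a cover}. \tag{2}$$

Their aim was a shorter linearization than the generalized covering inequalities of Granot and Hammer [6], and they demonstrated the savings by examples and computation. We ask what saving can be guaranteed. Let $\ell_n$ be the least integer such that, for every positive inequality in $n$ variables, some subsystem of $\mathcal S$ with at most $\ell_n$ members is equivalent to (1). Write $W_n=\binom n{\lfloor n/2\rfloor}$. Our main result is

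$$\ell_n=(4+o(1))\,W_n/n. \tag{3}$$

For the generalized covering inequalities the corresponding number is $W_n$.

The number of unrestricted linear inequalities needed to define a set of 0-1 points was studied by Jeroslow [9] and by Hammer, Ibaraki and Peled [8]. For monotone sets it is also called the dimension of a simple game, and it can be at least $W_n/n$ [12]. Olsen [11] bounded the dimension by the number of unit balls needed to cover an antichain. He estimated this number by covering the whole cube, which takes at least $2^n/(n+1)$ balls, and suggested that the structure of the antichain might allow an improvement. The corresponding packing problem was solved up to a constant factor by Gunby, He, Narayanan and Spiro [7]: an antichain with minimum distance $2r+1$ has $O(2^n/n^{r+1/2})$ members.

In section two we show that $\ell_n$ is exactly the largest number of unit balls needed to cover an antichain.

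In section three we prove the lower bound in (3), and we show that $O(2^n/n^{r+1/2})$ balls of fixed radius $r$ cover any antichain. This strengthens the theorem of [7] from packing to covering.

Section four contains the construction needed for the constant. We find a set of asymptotically least size that can be reached from almost every point by exchanging a 0 with a 1. A parity check code reaches half of the points without waste. The difficulty is to reach the other half without reaching the first half again.

In the final section we prove (3). We also find the asymptotic size of asymmetric covering codes of radius 1, whose order of magnitude was determined by Cooper, Ellis and Kahng [4].

## 2. Lower Bounding Functions and Unit Balls

Each $g_M$ is nondecreasing and satisfies $g_M\le f$. By [3, Theorem 1], $g_M(x)=f(x)$ if and only if

$$M_0(x)\subseteq M\subseteq M_1(x),\qquad\text{where } M_i(x)=\{j\in N:|Q_j\setminus x|\le i\}. \tag{4}$$

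The minimal points violating (1) form an antichain $\mathcal A$. A subsystem of $\mathcal S$ is equivalent to (1) exactly when each member of $\mathcal A$ violates one of its inequalities.

Let $c_r(\mathcal A)$ be the least number of Hamming balls of radius $r$, with arbitrary centers, that cover $\mathcal A$. Let $c_r(n)$ be its maximum over all antichains in $\{0,1\}^n$.

**Theorem 1.** $\ell_n=c_1(n)$.

*Proof.* Let $\mathcal A$ come from (1), and consider a unit ball with center $c$ that meets $\mathcal A$.

If $c$ is feasible, the members of $\mathcal A$ in the ball have the form $c\cup\{i\}$, and we take $M=M_1(c)$. If $c$ is infeasible, they have the form $c$ or $c\setminus\{i\}$, and we take $M=M_0(c)$. In both cases (4) gives $g_M(x)=f(x)>b$ for all these members, and so $M$ is a cover. Thus one inequality per ball suffices.

Conversely, let $\mathcal A$ be an antichain of nonempty sets, and take the inequality $\sum_{Q\in\mathcal A}\prod_{i\in Q}x_i\le0$, with terms indexed by $\mathcal A$. For $x\in\mathcal A$, we have $g_M(x)>0$ only if $x\in M$ and $|Q\setminus x|=1$ for all other $Q\in M$. Hence the members of $\mathcal A$ cut off by one inequality have equal sizes and pairwise distance 2.

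Let $x,y$ be two of them. Any further one either contains $x\cap y$ or is contained in $x\cup y$. The two kinds cannot both occur, since they would be at distance 4. So all of them lie in one unit ball. ‖

**Example 1.** The inequality $\sum_{1\le i<j\le4}x_ix_j\le0$ needs six covering inequalities. The balls centered at $\{1\}$ and $\{2,3,4\}$ give the equivalent system

$$3x_1+x_2+x_3+x_4\le3,\qquad 2x_2+2x_3+2x_4\le3 .$$

In [3, Theorem 9] the system $\mathcal S$ is reduced to a system $\mathcal S_0$. It consists of the inequalities $g_{E(M)}\le b$, where $M$ is a cover, $Q_M=\bigcup_{j\in M}Q_j$ and $E(M)=M_1(Q_M)$. This reduction loses the saving in (3).

**Remark 1.** For $n\ge4$, if only generalized covering inequalities or only members of $\mathcal S_0$ are allowed, the worst-case number of inequalities is $W_n$.

*Proof.* In either system one inequality per member of $\mathcal A$ suffices, and $|\mathcal A|\le W_n$ by Sperner's theorem.

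Now take $\sum_{i<j}x_ix_j\le\binom k2-1$ with $k=\lfloor n/2\rfloor$. Here $\mathcal A$ consists of all $k$-sets, and every cover has $|Q_M|\ge k$. The covering inequality $|Q_M\setminus x|\ge1$ cuts off a $k$-set $x$ only if $x=Q_M$. The inequality $g_{E(M)}\le b$ cuts off $x$ only if $g_{E(M)}(x)=f(x)$. By (4), every pair meeting $Q_M$ must then meet $x$, and again $x=Q_M$. ‖

## 3. Covering Antichains by Balls

The lower bound uses modular labels, as in Graham and Sloane [5], on two adjacent layers.

**Theorem 2.** $c_1(n)\ge(4-o(1))W_n/n$.

*Proof.* Divide the coordinates as evenly as possible into $t=\lfloor\sqrt n\rfloor$ classes, labelled $1,\dots,t$. Let $\varphi(x)$ be the sum of the labels of the elements of $x$, modulo $t+1$.

Call $x$ balanced if each class contains at most $n/(2t)+n^{1/3}$ ones of $x$, and at most that many zeros. By Hoeffding's inequality, only $o(W_n)$ points are unbalanced. Hence $\varphi$ is constant on some family $\mathcal A$ of at least $(2-o(1))W_n/t$ balanced points of weight $\lfloor n/2\rfloor$ or $\lfloor n/2\rfloor+1$. No label is zero, so $\mathcal A$ is an antichain.

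A unit ball therefore meets $\mathcal A$ only in its center, or only in upper neighbors of its center, or only in lower neighbors. In the last two cases the changed coordinates all belong to one class. So a ball contains at most $(1+o(1))n/(2t)$ members of $\mathcal A$, and the bound follows. ‖

An *$r$-exchange* deletes $r$ elements from a set and inserts $r$ other elements. An *exchange* is a 1-exchange. Both of our upper bounds rest on the next statement, in which $Y$ does not depend on the antichain.

**Theorem 3.** Let $r\le l<n$. Let $Y$ be a random subset of $\{0,1\}^l$ that contains each point with probability at most $\theta$. Let $X$ be the set of points from which no $r$-exchange leads into $Y$. Then

$$c_r(n)\le 2\theta\, r\binom lr W_{l-r}\,2^{n-l}+\mathbf E|X|\;c_r(n-l). \tag{5}$$

*Proof.* Let $U$ be the up-set generated by an antichain $\mathcal A$. Write points as $(u,v)$ with $u\in\{0,1\}^l$, and put $U_v=\{u:(u,v)\in U\}$.

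Fix $v$. Call $(u',u'')$ a *crossing* if $u'\subset u''$, $|u''\setminus u'|=r$, $u'\notin U_v$ and $u''\in U_v$. We count crossings by chains, as in [13]. A maximal chain contains at most $r$ crossings. A given crossing lies on a random maximal chain with probability $\bigl[\binom lr\binom{l-r}{|u'|}\bigr]^{-1}$. So there are at most $r\binom lrW_{l-r}$ crossings.

Whenever one end of a crossing is in $Y$, take the ball centered at the other end, with $v$ appended. The first term of (5) bounds the expected number of these balls, over all $v$.

Let $(u,v)\in\mathcal A$ with $u\notin X$, and let the $r$-exchange $y=(u\setminus I)\cup J$ lead into $Y$. Since $(u,v)$ is minimal in $U$, we have $u\setminus I\notin U_v$ and $u\cup J\in U_v$. If $y\in U_v$, then $(u\setminus I,y)$ is a crossing, and we took the ball at $(u\setminus I,v)$. If $y\notin U_v$, then $(y,u\cup J)$ is a crossing, and we took the ball at $(u\cup J,v)$. Either ball contains $(u,v)$.

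Finally, for each $u\in X$ the set $\{v:(u,v)\in\mathcal A\}$ is an antichain, which we cover by $c_r(n-l)$ balls. ‖

The recursive treatment of the uncovered points is borrowed from the theory of covering codes [4, 10].

**Theorem 4.** For each $r\ge1$ there is a constant $C_r$ such that $c_r(n)\le C_r2^nn^{-r-1/2}$ for all $n\ge1$.

*Proof.* Put $g=2r+1$. We use induction on $n$, absorbing the cases $n<4rg$ into the constant. Let $q=\lfloor n/(4rg)\rfloor$ and $l=2rgq$, so that $n/4\le l\le n/2$.

Split $l$ coordinates into $2r$ equal parts. Label each part with the residues modulo $q$, using every residue $g$ times. Let $\varphi(u)\in\mathbb Z_q^{2r}$ list the label sums of $u$ in the parts. Take $Y=\varphi^{-1}(s)$ for a uniformly random $s$, so that $\theta=q^{-2r}$.

Given $u$, try to enter $Y$ by deleting one element in each of the first $r$ parts and inserting one in each of the others. The required labels are uniformly distributed, whatever $u$ is. For random $u$, a part therefore fails with probability $2^{-g}$. Hence $\mathbf E|X|\le2r2^{-g}2^l\le2^{-r-1}2^l$.

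By induction, the second term of (5) is at most $2^{-1/2}C_r2^nn^{-r-1/2}$. The first term is at most $D_r2^nn^{-r-1/2}$, with $D_r$ depending only on $r$. It suffices to take $C_r\ge4D_r$. ‖

The middle layer shows that this order is best possible. A ball contains at most one word of a code with distance $2r+1$, so Theorem 4 implies the bound of [7].

## 4. A Construction of Sparse Exchange Covers

A point admits at most $n^2/4$ exchanges. Thus a set that can be reached by an exchange from almost every point has density at least $(4-o(1))/n^2$. In this section we attain that density.

We write $\mu$ for the density of a subset of a finite space, and $e_u$ for a unit vector. For a pair $I=\{u,v\}$ we put $e_I=e_u+e_v$. In $\mathbb F^B$, a *$u$-line* is obtained by fixing all coordinates except $u$, and an *$I$-plane* by fixing all coordinates outside $I$.

If the field $\mathbb F$ has distinct elements $\lambda_u$, $u\in B$, then the sets

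$$\Bigl\{h:\ \sum h_u=c_1,\ \sum\lambda_uh_u=c_2\Bigr\},\qquad c_1,c_2\in\mathbb F,$$

partition $\mathbb F^B$, and each meets every plane exactly once. We call them *Reed–Solomon cosets*.

We need two further tools. The first is the known partition of the Hamming code into Preparata codes [2], whose short proof we recall.

**Theorem 5.** Let $K\ge4$ be a power of 4, and index the coordinates of $\mathbb F_2^K$ by the group $\mathbb F_{K/2}\times\mathbb F_2$. Let $s(\pi)$ be the sum of the indices in the support of $\pi$. There is a map $\chi:\mathbb F_2^K\to\mathbb F_{K/2}$ such that, whenever $s(\pi)\ne0$, the $K/2$ vectors $\pi+e_a+e_{a+s(\pi)}$ have distinct values of $\chi$.

*Proof.* Let $S=\sum_{(y,0)\in\pi}y$ and $\chi(\pi)=S^3+\sum_{(y,i)\in\pi}y^3$. Two of the vectors in question differ in four indices with sum zero.

If the four indices have the same second component, then $S$ is unchanged, and $\chi$ changes by

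$$y_1^3+y_2^3+y_3^3+y_4^3=(y_1+y_2)(y_1+y_3)(y_2+y_3)\ne0 .$$

Otherwise they are $(y,0),(y+d,0),(y',1),(y'+d,1)$ with $d\ne0$. Then $\chi$ changes by $d(z^2+dz+d^2)$, where $z=y+y'+S$. This is nonzero because $\mathbb F_{K/2}$ has odd degree over $\mathbb F_2$. ‖

The second tool finds an approximate substitute for a Reed–Solomon coset inside a random set. Fix $B$ and $0<\rho\le1$, and let $q\to\infty$ through powers of two. A random set $Z\subseteq\mathbb F_q^B$ will be called

- *stationary*, if its distribution is translation invariant and $\Pr(0\in Z)=\rho+o(1)$;
- *constant in $u$*, if it is always a union of $u$-lines;
- *mixing in $u$*, if $\mathbf E_\delta\,|\Pr(0,\delta e_u\in Z)-\rho^2|=o(1)$ for uniform $\delta\in\mathbb F_q$.

Given a family $\mathcal I$ of pairs, the *transversal* of a set is a largest subset with at most one point in each $I$-plane, $I\in\mathcal I$. Ties are broken by a fixed rule.

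**Theorem 6.** Let $Z_1,\dots,Z_\nu$ be a fixed number of independent stationary sets, and let $\mathcal I$ contain two disjoint pairs. Suppose that for each $I\in\mathcal I$ one of the sets, denoted $Z_I$, is constant in both elements of $I$. Suppose also that each of the other sets is mixing in one element of $I$, and mixing or constant in the other.

Then the transversal $\Xi$ of $\bigcap Z_i$ satisfies $\mu(\Xi)\le\mu(Z_I)/q^2$, and the $I$-planes that lie in $Z_I$ and miss $\Xi$ have expected density $o(1)$.

*Proof.* The first assertion is immediate.

Fix an $I$-plane, $I=\{u,v\}$. Among the sets other than $Z_I$, let $\nu'$ be mixing in $u$. By independence and Chebyshev's inequality, their intersection has density $\rho^{\nu'}+o(1)$ on a given $u$-line, with probability $1-o(1)$. The remaining sets are constant in $u$, and the same argument applies to them on a $v$-line. Hence, with probability $1-o(1)$, the planes in $Z_I$ contain $(1+o(1))D$ points of $\bigcap Z_i$ each, where $D=\rho^{\nu-1}q^2$, apart from a family of planes of density $o(1)$.

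Form the $|\mathcal I|$-uniform hypergraph whose vertices are the $I$-planes in $Z_I$, $I\in\mathcal I$, and whose edges are the points of $\bigcap Z_i$. All degrees are at most $q^2$, and two vertices share at most $q$ edges.

Pippenger's theorem [1, Section 4.7] states that a hypergraph of fixed uniformity has a matching covering all but a fraction $o(1)$ of its vertices, provided that $D\to\infty$, all degrees are $O(D)$, all but a fraction $o(1)$ of them are $(1+o(1))D$, and all codegrees are $o(D)$. It applies here unless the vertices have density $o(1)$ among all planes, in which case there is nothing to prove. Since $\Xi$ is a maximum matching, the result follows. ‖

We now define the objects to be built by induction. The coordinates are divided into $k\ge2$ *columns*. Each column consists of $m$ *blocks*, and each block has $q$ coordinates, labelled by $\mathbb F_q$. Let $B$ be the set of blocks. Every block $u$ carries a vector $w_u$ in a finite vector space $\Gamma$ over $\mathbb F_2$, and we write $w_{\{u,v\}}=w_u+w_v$.

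A *state* is a triple

$$(p,h,x)\in\Gamma\times\mathbb F_q^B\times\{0,1\}^{B\times\mathbb F_q}.$$

*Flipping* the coordinate $(u,y)$ changes that bit of $x$, adds $w_u$ to $p$, and adds $y$ to $h_u$. Thus $p$ and $h$ are check sums of $x$ with arbitrary offsets. For a pair $A$ of columns, an *$A$-exchange* flips two coordinates with different bits, one in each column of $A$.

A *$(k,d,\varepsilon)$-scheme* consists of the following data. Independently of $q$, we are given a power of two $m\ge k$, the space $\Gamma$, the vectors $w_u$, and for every $A$ and $p\in\Gamma$ a set $S_{A,p}$ of at most $\varepsilon m$ blocks. For every large power of two $q$, we are given a set $Y$ of states, and sets $F_{A,p}(x)\subseteq\mathbb F_q^B$ that depend only on the bits of $x$ in $S_{A,p}$. With $\rho=2^{-d}$, we require:

**(i)** $\mu(Y)\le(2-2\rho+\varepsilon)/(mq)^2$.

**(ii)** For each $A$, the states with $h\notin F_{A,p}(x)$ from which no $A$-exchange leads into $Y$ have density at most $\varepsilon$.

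**(iii)** For each $A$, $p$ and block $u\notin S_{A,p}$, the set $F=F_{A,p}(x)$ satisfies

$$\mathbf E_x|\mu(F)-\rho|=o(1),\qquad \mathbf E_{x,\delta}\bigl|\mu\bigl(F\cap(F+\delta e_u)\bigr)-\rho^2\bigr|=o(1).$$

So $F$ records where the scheme may fail. The induction step halves $F$. It uses copies of the old scheme that ignore a few coordinates, and treats their failures by exchanges on the ignored coordinates. Such an exchange does not change whether that copy fails.

**Theorem 7.** A $(k,d,\varepsilon)$-scheme exists for all $k\ge2$, $d\ge0$ and $0<\varepsilon<1$.

*Proof.* For $d=0$, take $\Gamma=\{0\}$, $Y=\emptyset$, $S_{A,p}=\emptyset$ and $F_{A,p}=\mathbb F_q^B$. Assume the theorem for $d$, and put $\rho=2^{-d}$ and $\gamma=\varepsilon/20$. We construct a $(k,d+1,\varepsilon)$-scheme in five steps.

*1. Rows.* Let $K\ge(k+2)/\gamma$ be a power of 4. Each column will consist of $K$ *rows*, indexed as in Theorem 5. Given $\pi=(\pi_1,\dots,\pi_k)\in(\mathbb F_2^K)^k$, call row $s(\pi_\alpha)$ of column $\alpha$ *closed* for $\pi$, and call the other rows *open*.

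Let $T$ be the set of $\pi$ for which the vector $\bigl(\chi(\pi_\alpha+e_{s(\pi_\alpha)})\bigr)_\alpha$ lies in a given Reed–Solomon coset. By averaging, we choose the coset so that $\mu(T)\le4/K^2$.

Call $(A,\pi)$ *regular* if $s(\pi_\alpha)\ne0$ for both $\alpha\in A$. In this case consider the pairs $R$ of rows, one in each column of $A$, such that $\pi+e_R\in T$. By Theorem 5 there are exactly four, since in each of the two columns there is a choice between two rows $a$ and $a+s(\pi_\alpha)$. Let $\bar R$ be the pair that makes the opposite choice in both columns. Then

$$\text{the rows of }\bar R\text{ are closed for }\pi+e_R. \tag{6}$$

Conversely, let $\sigma\in T$. An *open pair* for $\sigma$ is a pair $R$ of open rows in different columns. If $A$ denotes these columns, then $(A,\sigma+e_R)$ is regular and $R$ is one of its four pairs.

*2. Choosing among the four pairs.* Let $t$ be a large power of two. Each row will consist of $t$ *cells*, labelled by $\mathbb F_t$. Let $\eta$ denote a vector with one entry from $\mathbb F_t$ for each row.

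For every regular $(A,\pi)$, independently, choose a random function $\Phi_{A,\pi}(\eta)$ whose values are the four pairs. It is chosen uniformly among the functions that depend only on the rows open for all four vectors $\pi+e_R$. For $\sigma\in T$ and an open pair $R$ in the columns $A$, put

$$Z^1_{\sigma,R}=\{\eta:\Phi_{A,\sigma+e_R}(\eta)=R\},\qquad Z^2_{\sigma,R}=\{\eta:\Phi_{A,\sigma+e_R}(\eta)=\bar R\}.$$

Fix $\sigma$ and $i\in\{1,2\}$. The sets $Z^i_{\sigma,R}$ involve only the open rows of $\sigma$. They are independent and stationary with density $1/4$. Each is constant in the rows of $R$ and mixing in the other open rows.

Apply Theorem 6 over $\mathbb F_t$, with the open rows as index set and the open pairs as $\mathcal I$. We obtain sets $\Xi^i_\sigma\subseteq\bigcap_RZ^i_{\sigma,R}$, which place no condition on the closed rows of $\sigma$. We can now fix $t$ and the functions $\Phi$ so that, for all $\sigma$, $i$ and $R$:

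- $\mu(\Xi^i_\sigma)\le(1+\gamma)/(4t^2)$;
- the $R$-planes in $Z^i_{\sigma,R}$ that miss $\Xi^i_\sigma$ have density at most $\gamma$.

*3. The copies of the old scheme.* Take a $(k',d,\varepsilon')$-scheme with $k'=k(K-1)t$ and $\varepsilon'=\gamma/(kK)^2$, and mark its data by primes. Let each cell consist of $m'$ blocks, labelled by $\mathbb F_{m'}$. Thus $m=Ktm'$ and $m'\ge kK$. For each $\sigma\in T$, place a copy of this scheme on the open rows of $\sigma$, with the cells as its columns.

An element of $\Gamma$ is a list

$$p=\bigl(\pi,\eta,\kappa,(p^\sigma)_{\sigma\in T}\bigr),$$

where $\kappa$ has one entry from $\mathbb F_{m'}$ for each row, and $p^\sigma\in\Gamma'$. For a block $u$ in row $a$, the vector $w_u$ adds 1 to the entry of $\pi$ for that row, the cell label to $\eta_a$, and the block label to $\kappa_a$. To $p^\sigma$ it adds the vector of $u$ in copy $\sigma$ if $a$ is open for $\sigma$, and zero otherwise.

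Choose independent uniform vectors $z^\sigma\in\mathbb F_q^B$, $\sigma\in T$. Let $Y_1$ consist of the states such that $\pi\in T$, $\eta\in\Xi^1_\pi$, and $(p^\pi,h+z^\pi,x)$, restricted to the open rows of $\pi$, belongs to $Y'$. Then

$$\mu(Y_1)\le(1+\gamma)(2-2\rho+\varepsilon')/(mq)^2. \tag{7}$$

Let $p$ be such that $(A,\pi)$ is regular. Put $R=\Phi_{A,\pi}(\eta)$ and $\sigma=\pi+e_R$. If the $R$-plane through $\eta$ contains a point $\eta^*\in\Xi^1_\sigma$, let $C$ be the pair of cells labelled $\eta_a+\eta^*_a$ in the rows $a\in R$. Otherwise let $C$ be the cells labelled 0 in these rows. Using the data of copy $\sigma$, define

$$S^1_{A,p}=S'_{C,p^\sigma},\qquad F^1_{A,p}(x)=\{h:\ h+z^\sigma\in F'_{C,p^\sigma}(x)\},$$

with no condition on the closed rows of $\sigma$. When $\eta^*$ exists, every $C$-exchange that leads into $Y'$ in copy $\sigma$ is an $A$-exchange that leads into $Y_1$.

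*4. The new points.* Call $\tau=(\pi,\eta,\kappa,\dots)\in\Gamma$ a *site* if $\pi\in T$, $\eta\in\Xi^2_\pi$, and $\kappa$ lies in a fixed Reed–Solomon coset. The sites have density at most $(1+\gamma)/m^2$ in $\Gamma$.

Fix a site $\tau$ and an open pair $R$ for $\pi$, in the columns $A$. Let $I$ consist of one block from each row of $R$, and put $p=\tau+w_I$. We claim that $S^1_{A,p}$ and $F^1_{A,p}$ do not depend on $I$.

Indeed, $\eta\in Z^2_{\pi,R}$, and this set is constant in the rows of $R$. So the function $\Phi$ selects $\bar R$ at $p$, and the copy used at $p$ is $\sigma_R=\pi+e_R+e_{\bar R}$. By (6), the rows of $R$ are closed for $\sigma_R$. Hence neither $C$ nor $p^{\sigma_R}$ depends on $I$, as claimed. Write

$$Z_R(x)=F^1_{A,p}(x),$$

and let $S_\tau$ be the union of the sets $S^1_{A,p}$ over all open pairs $R$. Then $|S_\tau|\le(kK)^2\varepsilon'm'=\gamma m'$.

Let $\mathcal I_\tau$ be the family of pairs of blocks outside $S_\tau$ whose rows form an open pair for $\pi$. Let $\Xi_\tau(x)$ be the transversal of $\bigcap_RZ_R(x)$ with respect to $\mathcal I_\tau$. It depends on $x$ only through the bits in $S_\tau$.

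We check the hypotheses of Theorem 6, with $x$ fixed and the $z^\sigma$ random. Among the rows open for $\pi$, exactly those of $R$ are closed for $\sigma_R$. So the $\sigma_R$ are distinct, and the sets $Z_R(x)$ are independent. Each $Z_R(x)$ is constant in the blocks of the rows $R$. By (iii) for the old scheme, for all but a fraction $o(1)$ of the $x$, it is stationary, and it is mixing in every other block that occurs in $\mathcal I_\tau$. Finally, a pair $I\in\mathcal I_\tau$ lying in the rows $R$ has a block outside the rows of any other open pair.

Theorem 6 therefore applies. Since $\Gamma$ does not depend on $q$, we can fix the $z^\sigma$ so that the following holds for all sites $\tau$ and all $I\in\mathcal I_\tau$, where $R$ denotes the rows of $I$:

$$\text{the }I\text{-planes in }Z_R(x)\text{ that miss }\Xi_\tau(x)\text{ have mean density }o(1)\text{ over }x. \tag{8}$$

Let $Y_2=\{(\tau,h,x):\tau\text{ a site},\ h\in\Xi_\tau(x)\}$ and $Y=Y_1\cup Y_2$. We have

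$$\mu(Y_2)\le(1+\gamma)(\rho+o(1))/(mq)^2.$$

Together with (7), this gives (i) with $\rho/2$ in place of $\rho$.

*5. The new failure sets.* Fix $A$. Call $p$ *good* if $(A,\pi)$ is regular and the following hold for $R=\Phi_{A,\pi}(\eta)$.

(a) The $R$-plane through $\eta$ meets $\Xi^1_{\pi+e_R}$, and the $\bar R$-plane through $\eta$ meets $\Xi^2_{\pi+e_{\bar R}}$.

Under (a), the vectors $\eta$ and $\kappa$ determine a pair $I=\{u,v\}$ of blocks, one in each row of $\bar R$, such that $\tau=p+w_I$ is a site.

(b) $I\cap S_\tau=\emptyset$.

Regularity fails for a fraction at most $2/K\le\gamma$ of the $p$, and (a) for at most $8\gamma$. Each site accounts for at most $|S_\tau|m\le\gamma m^2$ failures of (b), so (b) fails for a fraction at most $2\gamma$. Thus all but a fraction $11\gamma$ of the $p$ are good.

Let $p$ be good. Then $I\in\mathcal I_\tau$, and $F^1_{A,p}$ is the set $Z_{\bar R}$ of the site $\tau$. Let $G(x)$ be the union of the $I$-planes that meet $\Xi_\tau(x)$. By (8), $G(x)$ is obtained from $F^1_{A,p}(x)$ by removing a set of mean density $o(1)$.

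For $h\in G(x)$, let $h^*$ be the point of $\Xi_\tau(x)$ in its $I$-plane, and consider the coordinates

$$i(h)=(u,\,h_u+h^*_u),\qquad j(h)=(v,\,h_v+h^*_v).$$

Flipping them takes $(p,h,x)$ to a state $(\tau,h^*,x')$. This state lies in $Y_2$, because $\Xi_\tau(x')=\Xi_\tau(x)$ by (b). The move is an exchange exactly when the two bits differ. We therefore put

$$F_{A,p}(x)=\{h\in G(x):\ x_{i(h)}=x_{j(h)}\}.$$

Let $S_{A,p}$ consist of $S_\tau$ and the blocks of the $k+2$ rows that are closed for $\pi+e_R$ or for $\pi+e_{\bar R}$. It contains $I$, so it contains all bits on which $F_{A,p}$ depends. Its size is at most $2\gamma m$.

If $p$ is not good, copy $S_{A,p}$ and $F_{A,p}$ from any good element. The states counted in (ii) then have density at most $11\gamma+\varepsilon'+o(1)\le\varepsilon$.

It remains to check (iii) for good $p$. Put $\zeta_u(y)=(-1)^{x_{(u,y)}}$. By Hoeffding's inequality, all but a fraction $o(1)$ of the $x$ satisfy, in every block and for every $\omega\ne0$,

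$$|\mathbf E_y\zeta_u(y)|\le q^{-1/3},\qquad|\mathbf E_y\zeta_u(y)\zeta_u(y+\omega)|\le q^{-1/3}. \tag{9}$$

On an $I$-plane in $G$, the indicator of $F=F_{A,p}(x)$ is

$$\tfrac12\bigl(1+\zeta_u(h_u+h_u^*)\,\zeta_v(h_v+h_v^*)\bigr). \tag{10}$$

By (9), its mean on the plane is $1/2+o(1)$. This gives the first part of (iii).

Now let $c\notin S_{A,p}$ be a block. It lies in an open row of $\pi+e_R$ and outside $S^1_{A,p}$. By (iii) for the old scheme, $G\cap(G+\delta e_c)$ has density $\rho^2+o(1)$ for all but a fraction $o(1)$ of the pairs $(x,\delta)$. This set is a union of $I$-planes.

The block $c$ also lies in an open row of $\pi+e_{\bar R}$ and outside $S_\tau$. Since $|S_\tau|<m'$, it belongs to some pair in $\mathcal I_\tau$. So $\Xi_\tau(x)$ has at most one point on each $c$-line. Consequently, if $\delta\ne0$ and both $h$ and $h+\delta e_c$ are in $G$, then $h^*$ and $(h+\delta e_c)^*$ differ in coordinate $u$ or $v$.

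By (9), the product of the two corresponding indicators (10) has mean $1/4+o(1)$ on the plane. Hence $F\cap(F+\delta e_c)$ has density $\rho^2/4+o(1)$ for all but a fraction $o(1)$ of the pairs $(x,\delta)$, as required. ‖

To pass to arbitrary $n$ we use a theorem of Östergård [14]: the points of $\mathbb F_2^j$ can be colored with $(1+o(1))j$ colors so that distinct points at distance at most 2 have different colors.

**Theorem 8.** For every $\varepsilon_0>0$ and all large $n$, there is a set $Y\subseteq\{0,1\}^n$ that contains a fraction at most $(4+\varepsilon_0)/n^2$ of each layer, and can be reached by an exchange from all but $\varepsilon_02^n$ points.

*Proof.* Let $\varepsilon$ be small, and let $K\ge1/\varepsilon$ be a power of 4. By [14] and the prime number theorem, there is a $j_0\ge K$ with the following property. For every $j\ge j_0$ there are a prime $L$ with $j\le L\le(1+\varepsilon)j$, and a map $\psi:\mathbb F_2^j\to\mathbb F_L$ that is injective on the neighbors of each point.

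Choose $d$ with $2^{-d}<\varepsilon$, and fix a $(Kj,d,\varepsilon)$-scheme for each $j$ with $j_0\le j<2j_0$. Given a large $n$, choose a power of two $g$ such that $j=\lfloor n/(Kg)\rfloor$ is in this range. Put $k=Kj$, so that $(1-\varepsilon)n\le kg\le n$. Use the scheme with $k$ columns and $q=g/m$, and call its set of states $Y^*$. Then $\mu(Y^*)\le(2+\varepsilon)/g^2$. For each $A$, all but a fraction $O(\varepsilon)$ of the states reach $Y^*$ by an $A$-exchange.

We next provide a rule for choosing $A$. Write $\xi\in\mathbb F_2^k$ as $K$ vectors $\xi_a\in\mathbb F_2^j$, and let $\pi\in\mathbb F_2^K$ list their parities. Choose independently and uniformly an element $c\in\mathbb F_{K/2}$ and a Reed–Solomon coset $\mathcal C\subseteq\mathbb F_L^K$. Put

$$P=\{\xi:\ s(\pi)=0,\ \chi(\pi)=c,\ (\psi(\xi_a))_a\in\mathcal C\}.$$

Then $\mathbf E\mu(P)=2/(KL)^2\le2/k^2$.

If $s(\pi)\ne0$, Theorem 5 gives two parts of $\xi$ whose parities can be changed to meet the first two conditions. The third condition prescribes new colors for these parts. With probability $(j/L)^2$, both colors are attained by single flips. So on average all but a fraction $O(\varepsilon)$ of the $\xi$ have a pair $A$ with $\xi+e_A\in P$.

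Extend each state by a vector $\xi$, where a flip in column $\alpha$ changes entry $\alpha$ of $\xi$. Extend it also by $n-kg$ idle bits. The extended states whose parts lie in $Y^*$ and $P$ have expected density at most $(4+O(\varepsilon))/n^2$. They are reached by an exchange from all but an expected fraction $O(\varepsilon)$ of the extended states. Each orbit under flips is a copy of $\{0,1\}^n$, identified by its bits. Taking a random orbit, we obtain a random $Y\subseteq\{0,1\}^n$ with the same two properties.

Let $\nu_i$ be the fraction of layer $i$ that lies in $Y$, and $\theta_i$ the fraction that reaches $Y$. The numbers $n^2\nu_i/4-\theta_i$ and $1-\theta_i$ are nonnegative. With layers weighted by their size, their sum has expectation $O(\varepsilon)$. Fix a $Y$ for which the weighted mean of this sum is $O(\varepsilon)$.

Delete the points of $Y$ in every layer with $n^2\nu_i/4-\theta_i>\sqrt\varepsilon$. These layers hold a fraction $O(\sqrt\varepsilon)$ of the cube. In the others $\nu_i\le4(1+\sqrt\varepsilon)/n^2$, and $\theta_i$ is unchanged because exchanges preserve weight. Taking $\varepsilon$ small enough proves the theorem. ‖

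## 5. The Size of the Shortest Linearization

**Theorem 9.** $\ell_n=c_1(n)=(4+o(1))\,W_n/n$.

*Proof.* By Theorems 1 and 2, only the upper bound on $c_1(n)$ remains.

Fix $\lambda,\varepsilon\in(0,1)$ and let $l=\lceil(1-\lambda)n\rceil$. Take $Y\subseteq\{0,1\}^l$ from Theorem 8, and permute its coordinates at random. Theorem 3 applies with $r=1$, $\theta=(4+\varepsilon)/l^2$ and $|X|\le\varepsilon2^l$. Using Theorem 4 for the second term of (5), we get

$$c_1(n)\le\frac{2(4+\varepsilon)}{l}\,W_{l-1}2^{n-l}+\frac{\varepsilon C_12^n}{(n-l)^{3/2}} .$$

By Stirling's formula, the right side is

$$\left(\frac{4+\varepsilon}{(1-\lambda)^{3/2}}+O\bigl(\varepsilon\lambda^{-3/2}\bigr)+o(1)\right)\frac{W_n}{n}.$$

Let $n\to\infty$, then $\varepsilon\to0$, and then $\lambda\to0$. ‖

**Remark 2.** By the example of [12], with its variables complemented, some positive inequality requires at least $W_n/n$ linear inequalities of any kind in the original variables. So the worst case for $\mathcal S$ is within a factor $4+o(1)$ of the worst case for unrestricted linearizations.

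An *asymmetric covering code* of radius 1 is a family $\mathcal D$ such that every point belongs to $\mathcal D$ or is a lower neighbor of a member of $\mathcal D$. Let $K^+(n,1)$ be the least size of such a family. It is shown in [4] that $K^+(n,1)=\Theta(2^n/n)$.

**Theorem 10.** $K^+(n,1)=(2+o(1))2^n/n$.

*Proof.* Almost all points have weight at most $n/2+n^{2/3}$. A codeword covering such a point covers at most $(1+o(1))n/2$ points. This gives the lower bound.

For the upper bound, take $l$, $Y$ and $X$ as in the last proof. A point outside $X$ shares an upper neighbor with a member of $Y$. The number of upper neighbors of members of $Y$ is at most

$$\sum_i(l-i)\binom li\frac{4+\varepsilon}{l^2}=\Bigl(2+\frac\varepsilon2\Bigr)\frac{2^l}{l}.$$

Extend each of them in all $2^{n-l}$ ways. Extend each $u\in X$ by the words of a smallest asymmetric covering code of length $n-l$. The result is an asymmetric covering code of size at most

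$$\left(\frac{2+\varepsilon/2}{1-\lambda}+O(\varepsilon/\lambda)\right)\frac{2^n}n .$$

Let $\varepsilon\to0$ and then $\lambda\to0$. ‖

Theorem 9 is an asymptotic existence result. The parameters in Theorem 7 grow very rapidly, and we make no computational claim for that construction. We have not determined the leading constant of $c_r(n)$ for $r\ge2$, nor the worst case of the system of [3] when negative coefficients are present.
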